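# Hiding every active predictor from model-free feature screening in Gaussian polynomial models

Claude

*Autonomous unpublished manuscript*

Sure screening with the modified Hoeffding measure rests on the assumption that active predictors carry a marginal signal. We determine how weak all of these signals can be at once. The predictors and the noise are independent standard normal variables, and the regression function is a unit-variance polynomial of degree at most $d\ge2$ in at most $s$ of the $p$ predictors. For fixed $d$, the least possible value of the *largest* marginal measure has exact order $s^{-\gamma_d}$, where $\gamma_d=2d-2$ with the single exception $\gamma_3=2$. Our extremal examples defeat every marginal utility, even when it is applied repeatedly and conditionally on the predictors already selected. If $s$ is large and $p\ge(sb)^6$, a greedy procedure with $b$ steps needs order $s^{\gamma_d}\log p$ observations to find even one active predictor. Ranking by the modified Hoeffding measure attains this order in one step. For fixed $q$ with $d>18q$, and $p\ge(sb)^{6q}$, greedy search over all groups of $q$ predictors still needs order $s^{2d-18q}\log p$ observations.

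**AMS 2000 subject classifications:** 62G05, 62H20, 62C20.

**Keywords and phrases:** Feature screening, Grouped predictors, Hoeffding measure, Iterative screening, Lower bound, Polynomial regression.

## 1. INTRODUCTION

Sure independence screening [7] reduces a very large set of predictors by scoring each one against the response. Model-free versions score with a general measure of dependence, such as distance correlation [12]. Yu, He and Zhou [17] proposed ROM-SIS, which uses a modified Hoeffding measure $\omega$; see also [2] and [18]. They proved its sure screening property when every active predictor has $\omega_k\ge c_0n^{-\kappa}$ with $\kappa<1/2$, and they recommended it for complicated models and for grouped predictors. We ask how far the signal assumption can be avoided by a sharper analysis, another utility, iteration or grouping.

It is well known that marginal screening can miss a particular active predictor [7, 16]. The usual remedy is to select the visible predictors and screen again, as in iterated screening [7] and forward regression [15]. This remedy needs one visible predictor to start from.

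For polynomials in independent Gaussian predictors, earlier work suggests that such a starting point is easy to find. [8] showed that in quadratic models $\operatorname{cov}(X_k^2,Y^2)$ is a sum of squares of the coefficients involving $X_k$. [1] used the squared response to learn polynomials with few monomials. [4] proved that a suitable function of the response is always correlated with a quadratic function of the predictors, whatever the degree. In the terminology of [5], polynomials have generative leap exponent at most two. However, [4] and [5] treat the number of relevant directions as a constant, and the bound in [4] comes from a compactness argument.

In this paper, we show that the picture changes when the number $s$ of active predictors grows. For every $d\ge4$ we construct polynomials of degree at most $d$ in which all active predictors have comparable importance, while each carries only $O(s^{-(2d-2)})$ information about the noisy response. The exponent is optimal. For cubic polynomials the optimal exponent is 2, as for quadratics, so it jumps from 2 to 6 between degrees three and four. For $d>18q$ we also hide all groups of $q$ predictors at once, with exponent $2d-18q$. Since no predictor is visible, iteration has nowhere to start. To our knowledge, simultaneous hiding of this kind has not been shown before.

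The examples are built in two stages. We first find one polynomial whose first several moments are insensitive, to high order, to sparse shifts of its arguments. We then average independent copies and rotate the coordinates by a Hadamard matrix. The use of moment matching with nearly orthogonal directions is familiar from [6]. We also borrow the maximally flat polynomials of filter design [3], the iterated integration by parts of [14], and the polynomial set systems of [13].

Section 2 defines the procedures and reduces the problem to the existence of flat polynomials. Section 3 states the main theorems, and Section 4 exhibits the flat polynomials. The proofs are in the Appendix.

## 2. GREEDY SCREENING AND FLAT POLYNOMIALS

We work under the following condition.

**(M)** $X_1,\dots,X_p,\epsilon$ are independent $N(0,1)$ variables and $Y=f(\mathbf x)+\epsilon$, where $\mathbf x=(X_1,\dots,X_p)$. The polynomial $f$ has degree at most $d$, mean 0 and variance 1. The set $\mathcal A$ of predictors on which it depends has at most $s$ elements.

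Let $\mathcal I$ be the complement of $\mathcal A$. We observe $n$ independent copies of $(\mathbf x,Y)$. Unless stated otherwise, the positive constants $c,C,s_0$ depend only on $d$ and the group size $q$.

### 2.1 Modified Hoeffding measure and greedy screening

The modified Hoeffding measure of $X_k$ and $Y$ is
$$\omega_k=\iint\Delta_k(x,y)^2\,dF_k(x)\,dF_Y(y),\qquad \Delta_k=F_{k,Y}-F_kF_Y .$$
ROM-SIS ranks the predictors by the estimates $\hat\omega_k$ obtained from the empirical distribution functions. The same formula defines $\omega(\mathbf x_B,Y)$ for a group $B$.

To treat all utilities together, let $\pi(y)$ be the density of $Y$ and $\pi(y|x)$ its density given $\mathbf x_B=x$. Put
$$\rho(B)=\log\int\pi(y)\,E\big[\{\pi(y|\mathbf x_B)/\pi(y)\}^{3/2}\big]\,dy .$$
This is half the Rényi divergence of order $3/2$ between the joint law and the product of its margins. By Jensen's inequality, the mutual information is at most $2\rho(B)$. Pinsker's inequality then gives
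$$\omega(\mathbf x_B,Y)\le\rho(B).\tag{2.1}$$

**Definition 2.1.** A *$q$-wise greedy procedure with $b$ steps* works as follows. At each step it scores every ordered $q$-tuple of distinct indices, except the tuples already chosen. The score is a measurable function, the same for all candidates, of the response column, the data columns of the tuples chosen so far, and the data columns of the candidate. The highest scoring tuple is chosen, with ties broken by independent uniform marks. The output $\widehat{\mathcal A}$ consists of all indices in the $b$ chosen tuples.

**Remark 2.1.** The case $q=1$ includes retaining the top $b$ predictors under any marginal utility. It also includes forward regression and repeated screening of residuals. The score may change from step to step, and it may be tailored to the form of $f$.

### 2.2 Flat polynomials

Let $\xi$ be a standard normal vector and $H_\beta$ the products of monic Hermite polynomials. For any polynomial $u$,
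$$E\,u(\xi+t)=\sum_\beta \frac{t^\beta}{\beta!}E[u(\xi)H_\beta(\xi)],\qquad E[uH_\beta]=E\,\partial^\beta u.\tag{2.2}$$
A vector or multi-index is *$q$-sparse* if it has at most $q$ nonzero entries.

**Definition 2.2.** A nonconstant polynomial $g$ is *$(q,K)$-flat* if every nonzero $q$-sparse $\beta$ satisfies $E[gH_\beta]=0$ and, when $|\beta|<K$, also $E[g^lH_\beta]=0$ for $2\le l\le2K$.

Thus a $q$-sparse shift $t$ leaves the mean unchanged and changes the first $2K$ moments by $O(|t|^K)$. We may standardize $g$ to mean 0 and variance 1, and assume that it depends on all of its $D$ arguments.

Let $R$ be a power of two and $(\sigma_{jk})$ an $R\times R$ Hadamard matrix. Label $DR$ predictors as $X_{ik}$, and define
$$\xi_{ji}=R^{-1/2}\sum_{k=1}^R\sigma_{jk}X_{ik},\qquad f=R^{-1/2}\sum_{j=1}^Rg(\xi_j).\tag{2.3}$$
The vectors $\xi_j=(\xi_{j1},\dots,\xi_{jD})$ are independent and standard normal. Hence $f$ has mean 0 and variance 1.

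**Proposition 2.1.** *If $g$ is $(q,K)$-flat and $f$ is given by (2.3), then*
$$E(\partial f/\partial X_{ik})^2=R^{-1}E(\partial_ig)^2,\qquad\max_{|B|\le q}\rho(B)\le CR^{-K},$$
*where $C$ depends only on $g$, $q$ and $K$.*

## 3. THEORETICAL PROPERTIES

For $d\ge2$, define
$$\gamma_d=\begin{cases}2,&d=3,\\ 2d-2,&d\ne3.\end{cases}$$

### 3.1 The strongest marginal signal

**Theorem 3.1** (Simultaneous hiding). *Suppose that either $q=1$, $d\ge2$ and $K=\gamma_d$, or $q\ge2$, $d>18q$ and $K=2d-18q$. For all $p\ge s\ge s_0$ there is a model satisfying (M) such that $|\mathcal A|>s/2$,*
$$c/s\le E(\partial_kf)^2\le C/s\quad\text{for all }k\in\mathcal A,$$
*and*
$$\omega(\mathbf x_B,Y)\le\rho(B)\le Cs^{-K}\quad\text{for all }B\text{ with }|B|\le q .$$

The next theorem shows that the examples with $q=1$ are extremal. As in [1] and [8], its proof looks at the first two conditional moments.

**Theorem 3.2** (Optimality of the exponent). *Under (M) with $d\ge2$, we have $\max_k\omega_k\ge cs^{-\gamma_d}$.*

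### 3.2 The sample size needed to find one active predictor

**Theorem 3.3** (Failure of greedy screening). *In the models of Theorem 3.1 with $p>s$, every $q$-wise greedy procedure with $b$ steps satisfies*
$$P(\widehat{\mathcal A}\cap\mathcal A\ne\emptyset)\le s^q\Big(\frac{q^2b}{p-s}\Big)^{1/3}\exp(Cns^{-K}).$$
*In particular, if $p\ge(sb)^{6q}$ and $n\le cs^K\log p$, this probability is at most $Cp^{-1/12}$.*

**Theorem 3.4** (ROM-SIS attains the bound). *Under (M) with $d\ge2$ and $p>s$,*
$$P\Big(\max_{k\in\mathcal I}\hat\omega_k\ge\max_{k\in\mathcal A}\hat\omega_k\Big)\le Cp\exp(-cns^{-\gamma_d}).$$

For $s\ge s_0$ and $p\ge(sb)^6$, the worst-case sample size for finding one active predictor by greedy screening with $q=1$ therefore has exact order $s^{\gamma_d}\log p$. This is $s^2\log p$ for quadratic and cubic models, $s^6\log p$ for quartic models, and $s^8\log p$ for quintic models.

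This limits any extension of the sure screening theorem of [17]. Below that sample size, the selected set in our examples contains no active predictor with high probability, whatever utility is used and whether or not it is iterated. Under the conditions of Theorem 3.3, searching through all $q$-tuples lowers the exponent of $s$ by at most $18q-2$, an amount that does not grow with $d$. We do not determine the exact exponent for $q\ge2$, and our constants are not explicit.

**Remark 3.1.** The obstruction comes from examining few predictors at a time. In (2.3), the pair $(f,Y)$ converges to a correlated normal pair, so $\omega(f,Y)\ge c$ for large $s$. Suppose that the form of $f$ is known, and apply ROM-SIS to the at most $p^s$ features obtained by substituting predictors into $f$. The proof of Theorem 3.4 shows that $O(s\log p)$ observations then suffice for the top feature to involve an active predictor.

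## 4. EXAMPLES OF FLAT POLYNOMIALS

**Example 1** (Degree two). The polynomial $z_1z_2$ is $(1,2)$-flat. Its mean is unchanged by shifting one coordinate, and all its moments are even functions of the shift.

In the next two examples, $L=2K-1$ and $c_a=a$ for $1\le a\le L$.

**Example 2** (Single predictors). Let $d\ge4$ and $K=2d-2$. Let $O=I-(2/L)\mathbf 1\mathbf 1^T$, an $L\times L$ orthogonal matrix with no zero entry. Take variables $z_{hij}$ with $h\in\{1,2\}$, $i\le L$ and $j\le N$, where $N$ is even. Put
$$U_{ha}=N^{-1/2}\sum_{i,j}O_{ai}z_{hij},$$
$$y_{hir}=N^{-r/2}\sum_jH_r(z_{hij}),\qquad\tilde y_{hir}=N^{-r/2}\sum_j(-1)^jH_r(z_{hij}).$$
Define
$$\begin{aligned}g={}&\frac12\sum_a\Big(c_a+\sum_{h,i}e_{ia}y_{hi2}\Big)(U_{1a}^2+U_{2a}^2-2)+\sum_{h,i}\sum_{r\text{ even}}\mu_{ir}y_{hir}\\&+\sum_{h,i,a}\Big(\sum_{r\text{ odd}}\theta_{iar}y_{hir}U_{ha}+\sum_{r\text{ even}}\theta_{iar}\tilde y_{hir}U_{3-h,a}\Big).\end{aligned}\tag{4.1}$$
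Here $2\le r\le d$ in the first line and $2\le r\le d-1$ in the second. Thus $\deg g\le d$.

**Proposition 4.1.** *For some $N$ and some real coefficients $e,\theta,\mu$, the polynomial (4.1) is $(1,2d-2)$-flat.*

The statistics $y_{hir}$ are nearly zero, but they detect a large shift of one coordinate and let $g$ compensate for it. The first compensation rescales a quadratic form by another quadratic. This is where degree four is needed.

**Example 3** (Groups). Let $d>18q$, $m=d-8q$ and $K=2m-2q$, so that $K>d$. For a prime $\nu>3q$, let $z$ have coordinates $z_{hik}$, where $0\le h\le q$, $1\le i\le3q$ and $k\in\mathbb F_\nu$. We call $h$ the *layer*. For a label $e\in\mathbb F_\nu^{q+1}$, put
$$w_{h,e}(z)=\nu^{-q/2}\sum_u\prod_{i=1}^{3q}z_{h,i,u(i)},\qquad r_h(t)=\prod_{i=1}^{3q}\Big(1+\nu^{-1}\sum_kt_{hik}^2\Big).$$
The first sum runs over the polynomials $u$ over $\mathbb F_\nu$ of degree at most $2q$ whose coefficients in degrees $q,\dots,2q$ are given by $e$.

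Introduce a variable $y_\beta$ for each nonzero $q$-sparse multi-index $\beta$ on the coordinates of $z$ with $|\beta|<K$. A monomial $y_{\beta_1}\cdots y_{\beta_j}$ has *degree* $\sum|\beta_i|$ and *width* $\sum|\operatorname{supp}\beta_i|$. Let $\mathcal J$ be the algebra of real polynomials in $y$, modulo the monomials of degree at least $K$ or width greater than $q$. For fixed $d$ and $q$, we have $\dim\mathcal J=O(\nu^q)$.

For a polynomial in $(t,y)$, let $\langle\cdot\rangle\in\mathcal J$ be the result of replacing each nonconstant $t^\beta$ by $y_\beta$, or by zero if there is no such variable. In $\mathcal J$, define
$$v_0=\sum_h\langle r_h\rangle,\qquad A_1=\langle r_0\rangle^{-1},\qquad A_2=(\langle r_0\rangle v_0)^{-1/2},$$
using terminating binomial series. Each monomial in these elements has degree twice its width. We may therefore regard $A_1$ and $A_2$ as polynomials of degree at most $2q$.

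Call $(h,P)$ *admissible* if $P(z,y)$ has total degree at most $m$ and involves at most $q$ coordinates of $z$, none of them in layer $h$. Take admissible pairs $(h_i,P_i)$ for $i\le J$, distinct labels $e(a,i)$ for $a\le L$ and $0\le i\le J$, and independent copies $z_1,\dots,z_N$ of $z$. Set $\bar y_\beta=N^{-1}\sum_jH_\beta(z_j)$ and
$$Z_a'=N^{-1/2}\sum_jw_{0,e(a,0)}(z_j),$$
$$Z_a=N^{-1/2}\sum_j\sum_{i=1}^J\theta_{ai}^{1/2}P_i(z_j,\bar y)\,w_{h_i,e(a,i)}(z_j).$$
With $\theta_{ai}>0$ and a polynomial $\mu$ of degree at most $d$, define
$$g=\sum_a\big\{c_aA_1(\bar y)Z_a'^2+A_2(\bar y)Z_aZ_a'\big\}+\mu(\bar y).\tag{4.2}$$
Its degree is at most $2q+3q+(3q+m)=d$.

**Proposition 4.2.** *The ingredients of (4.2) can be chosen so that $g$ is $(q,2d-18q)$-flat.*

## APPENDIX A. PROOFS

We use Gaussian hypercontractivity [10, Theorem 5.10]: a polynomial $u$ of degree at most $k$ in any number of standard normal variables satisfies $\|u\|_r\le C_{k,r}\|u\|_2$. We write $\phi$ for the standard normal density.

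**Proof of Proposition 2.1.** Fix $B$ with $|B|\le q$. Inactive predictors do not affect $\rho(B)$, so assume $B\subset\mathcal A$. For a nonzero multi-index $\alpha$ on $B$,
$$\partial^\alpha f=R^{-(|\alpha|+1)/2}\sum_j\pm\,\partial^\beta g(\xi_j),$$
where $\beta$ is $q$-sparse and $|\beta|=|\alpha|$. The summands are independent, and they are centered by flatness. This proves the first assertion and gives $\|\partial^\alpha f\|_r\le C_{\alpha,r}R^{-|\alpha|/2}$.

By the chain rule, $\partial^\alpha\phi(y-f)=\phi(y-f)W_\alpha(\mathbf x,y-f)$. Here $W_\alpha(\mathbf x,\epsilon)$ is a finite sum of terms $H_j(\epsilon)\prod_{i\le j}\partial^{\alpha_i}f$ with $\alpha_i\neq0$ and $\sum\alpha_i=\alpha$. Hence $\|W_\alpha\|_2\le C_\alpha R^{-|\alpha|/2}$.

We claim that
$$\|E[H_\alpha(\mathbf x_B)\mid Y]\|_2\le CR^{-K/2}\qquad(1\le|\alpha|<5K).\tag{A.1}$$
Gaussian integration by parts gives $E[H_\alpha\mid Y]=E[W_\alpha\mid Y]$, which settles the case $|\alpha|\ge K$.

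Let $1\le|\alpha|<K$ and $h=H_\alpha(\mathbf x_B)$. Shifting $\mathbf x_B$ by $x$ shifts each $\xi_j$ by a $q$-sparse vector that is linear in $x$. The first $2K$ moments of each summand of $f$, and hence of $f$ itself, change by $O(|x|^K)$. By (2.2),
$$E[hf^l]=0\qquad(0\le l\le2K).\tag{A.2}$$

Work in the coordinates $\xi_{ji}$. Let the linear operator $\mathcal L^{-1}$ annihilate constants and map $H_\beta$ to $H_\beta/|\beta|$. Following [14], put $\Gamma u=\nabla f\cdot\nabla\mathcal L^{-1}u$. For a polynomial $u$ and a smooth $\psi$ with polynomially bounded derivatives, integration by parts gives
$$E[u\psi(f)]=Eu\,E\psi(f)+E[\Gamma u\,\psi'(f)].$$
Iterating this with $\psi(x)=x^l$ and using (A.2), we find by induction that $E\Gamma^lh=0$ for $l\le2K$. Iterating it with $\psi=\phi(y-\cdot)$ then gives
$$E[h\mid Y]=E[\Gamma^{2K}h\cdot H_{2K}(\epsilon)\mid Y].$$

Measure a polynomial in the $\xi_{ji}$ by the sum of the absolute values of its coefficients. For $h$ this sum is at most $CR^{K/2}$. Since $\partial f/\partial\xi_{ji}=R^{-1/2}\partial_ig(\xi_j)$, each application of $\Gamma$ to a polynomial of bounded degree multiplies the sum by at most $CR^{-1/2}$ and keeps the degree bounded. Thus $\|\Gamma^{2K}h\|_2\le CR^{-K/2}$, and (A.1) follows.

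Next we pass from (A.1) to $\rho(B)$. The Hermite components of degree at least $5K$ of a smooth function $u$ have total squared norm at most $\sum_{|\alpha|=5K}\|\partial^\alpha u\|_2^2$. Applying Parseval's identity to $\pi(y|\cdot)$ therefore gives
$$\operatorname{Var}\pi(y|\mathbf x_B)\le\pi(y)^2\sum_{1\le|\alpha|<5K}\frac{E[H_\alpha\mid Y=y]^2}{\alpha!}+\sum_{|\alpha|=5K}E\{\partial^\alpha\pi(y|\mathbf x_B)\}^2 .$$
By Jensen's inequality and $\phi\le1$, the last sum has integral over $y$ at most $\sum_{|\alpha|=5K}\|W_\alpha\|_2^2\le CR^{-5K}$. So, on $G=\{y:\pi(y)\ge R^{-4K}\}$,
$$\int_G\frac{\operatorname{Var}\pi(y|\mathbf x_B)}{\pi(y)}\,dy\le CR^{-K}.$$

The ratio $\Lambda=\pi(y|\mathbf x_B)/\pi(y)$ has mean one. On $G$ use $\Lambda^{3/2}\le(\Lambda+\Lambda^2)/2$, and off $G$ use $\Lambda\le1/\pi(y)$. This yields
$$e^{\rho(B)}\le1+CR^{-K}+\int_{G^c}\pi^{1/2}\le1+CR^{-K}+R^{-K}\int\pi^{1/4}.$$
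Finally, Hölder's inequality gives
$$\int\pi^{1/4}\le(1+EY^4)^{1/4}\Big\{\int(1+y^4)^{-1/3}dy\Big\}^{3/4}\le C.\qquad\square$$

Both constructions solve a limiting system of equations and then use the following lemma.

**Lemma A.1.** *Let $F$ be a $C^1$ map between Euclidean spaces, with $F(\theta_0)=0$ and surjective derivative at $\theta_0$. Let continuous maps $F_N$ converge to $F$ uniformly near $\theta_0$. Then every neighborhood of $\theta_0$ contains a zero of $F_N$ for all large $N$.*

*Proof.* Restrict to an affine subspace through $\theta_0$ on which $F$ is a local diffeomorphism. For large $N$, the map $x\mapsto x-F_N(F^{-1}(x))$ sends a given small closed ball about zero into itself. Apply Brouwer's fixed point theorem. $\square$

**Proof of Proposition 4.1.** The polynomial (4.1) is invariant under each of the following operations:

- exchanging $h=1$ and $h=2$;
- permuting indices $j$ of equal parity;
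- negating all variables with one value of $h$, while exchanging $j=2k-1$ and $j=2k$, for all $k$, among the variables with the other value.

Hence the moments of $g$ after a shift of $z_{hij}$ are even polynomials in the shift, and they do not depend on $h$ or $j$.

Fix $i$ and shift $z_{1i2}$ by $\sqrt N\tau$. Then $U_{1a}$ moves by $O_{ai}\tau$. As $N\to\infty$, the statistics $y_{1ir}$ and $\tilde y_{1ir}$ tend to $\tau^r$, and the other $y$ and $\tilde y$ tend to zero. These limits hold in every $L^k$, because $r\ge2$. The moments of $g$ therefore converge to those of
$$\sum_a\Big\{\tfrac12\tilde c_a(U_{1a}^2+U_{2a}^2-2)+A_{1a}(\tau)U_{1a}+A_{2a}(\tau)U_{2a}\Big\}+\mu(\tau),\tag{A.3}$$
where the $U_{ha}$ are independent $N(0,1)$ variables and
$$\tilde c_a=c_a+e_{ia}\tau^2,\qquad A_{1a}=\tilde c_aO_{ai}\tau+\sum_{r\text{ odd}}\theta_{iar}\tau^r,\qquad A_{2a}=\sum_{r\text{ even}}\theta_{iar}\tau^r .$$
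The moments are polynomials of bounded degree in $\tau$, so their coefficients converge too, uniformly for bounded parameters.

Only parameters with the index $i$ occur in (A.3). Since $d\ge4$, for any $e_{ia}$ the other parameters let us prescribe freely:

- $A_{1a}$, odd, of degree at most $d-1$, with linear coefficient $c_aO_{ai}$;
- $A_{2a}$, even, of degree at most $d-1$, vanishing at zero;
- $\mu(\tau)$, even, of degree at most $d$, vanishing at zero.

Write $V_a=A_{1a}^2+A_{2a}^2=\sum_{j=1}^{d-1}v_{aj}\tau^{2j}$, so that $v_{a1}=c_a^2O_{ai}^2>0$. The cumulants of (A.3) are $\kappa_1=\mu(\tau)$ and
$$\frac{\kappa_l}{l!}=\sum_a\Big(\frac{\tilde c_a^{\,l}}l+\frac12\tilde c_a^{\,l-2}V_a\Big),\qquad l\ge2.\tag{A.4}$$
We require that $\kappa_1$ be constant and that the coefficients of $\tau^2,\dots,\tau^{2d-4}$ in $\kappa_2,\dots,\kappa_{2K}$ vanish.

The coefficient of $\tau^2$ in (A.4) is $\sum_ac_a^{l-2}(c_ae_{ia}+v_{a1}/2)$. For $j\ge2$, the coefficient of $\tau^{2j}$ is $\frac12\sum_ac_a^{l-2}v_{aj}$ plus a function of the $e_{ia}$ and the $v_{aj'}$ with $j'<j$. The Vandermonde matrix $(c_a^{l-2})$, with $2\le l\le2K$ and $a\le L$, is invertible. So the system is block triangular in the unknowns $\mu(\cdot),e_{ia},v_{a2},\dots,v_{a,d-2}$. It has a solution, at which its Jacobian is invertible.

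We must realize the $v_{aj}$ by polynomials $A_{1a},A_{2a}$. Fix the unconstrained coefficient $v_{a,d-1}$ so large that $V_a(\tau)/\tau^2$ is positive on $\mathbb R$ for all parameters near the solution. Let $\zeta_1,\dots,\zeta_{d-2}$ be its roots in the upper half-plane, and put
$$P(\tau)=c_aO_{ai}\prod_k(1-\tau/\zeta_k).$$
Then $|P(\tau)|^2=V_a(\tau)/\tau^2$ on $\mathbb R$. The roots are symmetric under $\zeta\mapsto-\bar\zeta$, so $\operatorname{Re}P$ is even and $\operatorname{Im}P$ is odd. Thus $A_{1a}=\tau\operatorname{Re}P$ and $A_{2a}=\tau\operatorname{Im}P$ have the required form. They depend continuously on the $v_{aj}$.

Now impose the same requirements on the cumulants of $g$ at finite $N$, for all $i$ together. The mean is still even and of degree at most $d$ in $\tau$, so the list of equations is unchanged. Lemma A.1 gives an exact solution for large even $N$. Odd powers of $\tau$ vanish by symmetry, and $\operatorname{Var}g\to\sum_ac_a^2>0$. By (2.2), $g$ is $(1,2d-2)$-flat. $\square$

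**Proof of Proposition 4.2.** *Step 1: orthogonality.* Let $(h,P)$ and $(h',P')$ be admissible, and treat $y$ as a parameter. Write $E_t$ for expectation when $z\sim N(t,I)$. For $q$-sparse $t$, we claim that
$$E_t[Pw_{h,e}]=0,\qquad E_t[Pw_{h,e}P'w_{h',e'}]=\mathbf 1\{(h,e)=(h',e')\}\,r_h(t)\,E_t[PP'].\tag{A.5}$$

A term has mean zero if some unshifted coordinate occurs in it to exactly the first power. Each monomial of $w_{h,e}$ has $3q$ coordinates. At most $q$ of them are shifted, and at most $q$ occur in $P'$. This proves the first identity and the case $h\ne h'$.

If $h=h'$, two distinct polynomials $u,u'$ agree at no more than $2q$ points. The product of their monomials then has at least $2q$ coordinates to the first power, none of which occurs in $PP'$, so its contribution vanishes. For the diagonal terms, the values of $u$ at any $q$ points are uniform and independent once $e$ is fixed. Averaging over $u$ gives $r_h(t)$.

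*Step 2: attainable variances.* For admissible $(h,P)$, put $v(h,P)=\langle r_hE_tP^2\rangle$. We claim that $v_0=\sum_hv(h,1)$ is an interior point of the convex cone in $\mathcal J$ generated by these elements.

Otherwise there is a nonzero linear functional $\ell$, nonnegative on the cone, with $\ell(v_0)=0$. Then $\ell\langle r_h\rangle=0$ for every $h$. Define the *excess* of a monomial as its degree minus twice its width. Among the monomials with $\ell\ne0$, choose one of least excess and, subject to that, of greatest width. Call it $M$.

We have $M\ne1$. Indeed, the other monomials of $\langle r_h\rangle$ have excess zero and positive width, so $M=1$ would give $\ell(1)=\ell\langle r_h\rangle=0$.

Write $M=y_{\beta_1}\cdots y_{\beta_j}$. Let $k<K$ be its degree, and put $k'=\max(k-m,0)$. Choose $i$ and a splitting $\beta_i=\beta'+\beta''$ such that
$$|\beta_1|+\dots+|\beta_{i-1}|+|\beta'|=k'.$$
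Choose a layer $h$ that misses $\operatorname{supp}\beta_i$. For polynomials $Q$ in $y$ and the coordinates in $\operatorname{supp}\beta_i$, define $\ell'(Q)=\ell\langle r_hE_tQ\rangle$. This functional is nonnegative on squares of polynomials of degree at most $m$.

Take $Q=H_{\beta_i}(z)\prod_{i'\ne i}y_{\beta_{i'}}$, and recall that $E_tH_\beta=t^\beta$. The nonconstant terms of $r_h$ preserve excess and increase width. Hence $\ell'(Q)=\ell(M)\ne0$.

On the other hand, each monomial of $Q$ factors as $PP'$ with $\deg P\le k'\le m$ and $\deg P'\le m$. If $k'=0$, then $\ell'(P^2)=0$ because $\ell'(1)=0$. If $k'>0$, every monomial of $\langle r_hE_tP^2\rangle$ has excess at most
$$2k'=2k-2m<k-2q\le\operatorname{excess}(M),$$
so again $\ell'(P^2)=0$. The Cauchy–Schwarz inequality now gives $\ell'(PP')=0$. Thus $\ell'(Q)=0$, a contradiction.

Choose a basis of $\mathcal J$ among the generators of the cone. Subtract a small positive multiple of its sum from $v_0$, and apply Carathéodory's theorem to the remainder. We obtain
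$$v_0=\sum_{i=1}^J\theta_i^0\,v(h_i,P_i),\qquad\theta_i^0>0,\qquad J\le2\dim\mathcal J,$$
where the $v(h_i,P_i)$ span $\mathcal J$. Since $J=O(\nu^q)$, we can fix $\nu$ so large that the $\nu^{q+1}$ labels suffice for (4.2).

*Step 3: the limiting moments.* Let $\varphi(z)$ be the vector of all coefficients, with respect to $y$, of the polynomials $P_iw_{h_i,e(a,i)}$ and $w_{0,e(a,0)}$. Put $S=N^{-1/2}\sum_j\varphi(z_j)$. Then $g^l=\Psi_l(S,\bar y)$ for a polynomial $\Psi_l$ that does not depend on $N$. Write
$$\Sigma_\beta=E[\varphi\varphi^TH_\beta]/\beta!,\qquad\Sigma(y)=\Sigma_0+\sum_\beta y_\beta\Sigma_\beta=\langle E_t\varphi\varphi^T\rangle .$$
Define $m_{l,N}\in\mathcal J$ by prescribing, for every monomial $y_{\beta_1}\cdots y_{\beta_j}$ of $\mathcal J$,
$$\partial_{y_{\beta_1}}\cdots\partial_{y_{\beta_j}}m_{l,N}(0)=N^jE\Big[g^l\prod_{i=1}^j\frac{H_{\beta_i}(z_i)}{\beta_i!}\Big].\tag{A.6}$$
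This is well defined because $g$ is symmetric in $z_1,\dots,z_N$.

Expand $\Psi_l$ by Taylor's formula in the contribution of $z_i$ to $(S,\bar y)$, and integrate against $H_{\beta_i}(z_i)/\beta_i!$. The constant term vanishes. The term linear in $\varphi$ vanishes by (A.5). What remains is the differential operator
$$N^{-1}\big\{\partial_{y_{\beta_i}}+\tfrac12\operatorname{tr}(\Sigma_{\beta_i}\nabla_S^2)\big\},$$
plus an operator of bounded order with coefficients $O(N^{-3/2})$. Do this for $i=1,\dots,j$. The contribution of the other $z$'s converges, with all moments, to $(N(0,\Sigma_0),0)$. Therefore
$$m_{l,N}\longrightarrow\exp\{\tfrac12\operatorname{tr}(\Sigma(y)\nabla_S^2)\}\Psi_l(S,y)\big|_{S=0}\quad\text{in }\mathcal J,$$
locally uniformly in $(\theta,\mu)$. The limit is the Gaussian moment formula with covariance matrix $\Sigma(y)$.

By (A.5), in this formula the $Z_a'$ and $Z_a$ are mutually uncorrelated. Their variances are $\langle r_0\rangle$ and $v_a=\sum_i\theta_{ai}v(h_i,P_i)$, respectively. The limiting cumulant series, with coefficients in $\mathcal J$, is thus
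$$\lambda\mu(y)-\frac12\sum_a\log\big(1-2c_a\lambda-\lambda^2v_a/v_0\big).\tag{A.7}$$

*Step 4: an exact solution.* At $\theta_{ai}=\theta_i^0$ and $\mu=0$, every cumulant in (A.7) is a constant. At this point the derivative of (A.7) with respect to $v_a/v_0$ is
$$\frac{\lambda^2}{2(1-2c_a\lambda-\lambda^2)}=\sum_{l\ge2}u_l(c_a)\lambda^l,$$
where $u_l$ is a polynomial of degree exactly $l-2$. The matrix $(u_l(c_a))$, with $2\le l\le2K$ and $a\le L$, is therefore invertible. By Step 2, each $v_a$ can move in every direction of $\mathcal J$.

Consider the nonconstant coefficients of cumulants $2,\dots,2K$, together with those of degree at most $d$ of the first cumulant. We have just shown that, in the limit, they have surjective derivative in $(\theta,\mu)$. Form the cumulants at finite $N$ from the $m_{l,N}$ by the usual formulas. By Lemma A.1, these coefficients can all be made zero for large $N$.

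The coefficients of $m_{1,N}$ of degree above $d$ vanish because $\deg g\le d$. Hence $m_{1,N},\dots,m_{2K,N}$ are constants. The variance of $g$ has a positive limit, so $g$ is nonconstant. By (A.6), the symmetry of $g$ and $K>d$, it is $(q,K)$-flat. $\square$

**Proof of Theorem 3.1.** If $q=1$, take $g$ from Example 1 when $d\le3$ and from Proposition 4.1 when $d\ge4$. If $q\ge2$, take it from Proposition 4.2. Let $R$ be the largest power of two with $DR\le s$. Apply Proposition 2.1 and (2.1). $\square$

**Proof of Theorem 3.2.** Put $\delta=\max_k\omega_k^{1/2}$. Fix $k\in\mathcal A$, write $\partial=\partial_k$, and let
$$\eta=\max_{1\le j\le d}\|\partial^jf\|_2^{1/j},$$
so that $0<\eta\le C$. Put $u_\psi(x)=E[\psi(Y)\mid X_k=x]$. Expanding $\partial^jf$ in Hermite polynomials of $X_k$ and using hypercontractivity, we see that its conditional $L^a$ norms given $X_k=x$ are at most $C_a\eta^j(1+|x|)^d$. The chain rule then gives
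$$|u_\psi^{(r)}(x)|\le C_r\eta^r(1+|x|)^{rd}\max_{1\le j\le r}E[\psi^{(j)}(Y)^2\mid X_k=x]^{1/2}.\tag{A.8}$$

Fix $\zeta\in C_c^\infty(\mathbb R)$ with the same moments as $\phi$ up to order $2d$. For $r\ge1$, the function $h=(-1)^r\zeta^{(r)}/\phi$ has Gaussian mean zero. For $\psi\in C_c^\infty$, Hoeffding's covariance identity gives
$$\int\zeta u_\psi^{(r)}=\operatorname{cov}\{h(X_k),\psi(Y)\}=\iint h'(x)\psi'(y)\Delta_k(x,y)\,dx\,dy .$$
By Chebyshev's inequality, $\pi(y)\ge\frac34\phi(|y|+2)$. Both marginal densities are thus bounded below on compact sets, and the Cauchy–Schwarz inequality yields
$$\Big|\int\zeta u_\psi^{(r)}\Big|\le C_{\psi,r}\,\delta.\tag{A.9}$$

For $l=1,2$, let $\psi_l(y)=y^l\chi(y/T)$, where $\chi\in C_c^\infty$ equals one on $[-1,1]$. Apply (A.9) to $\psi_l$ and (A.8) to $y^l-\psi_l$. Since $u_{y^l}$ is a polynomial of degree at most $2d$, we obtain
$$|E\,\partial^r(f^l)|\le C_T\delta+o_T(1)\eta^r\qquad(1\le r\le2d-2),\tag{A.10}$$
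where $o_T(1)\to0$ as $T\to\infty$, uniformly in $f$.

Put $g_j=\eta^{-j}\partial^jf/j!$. Then $\eta^{-r}E\,\partial^r(f^l)/r!$ is the coefficient of $t^r$ in $E(\sum_jt^jg_j)^l$. The Gram matrix of $(1,g_0,\dots,g_d)$ lies in the compact set described by three conditions: $\|1\|=\|g_0\|=1$, $\max_{j\ge1}j!\|g_j\|=1$, and $g_d$ is a multiple of 1.

On this set, the coefficients with $l\in\{1,2\}$ and $1\le r\le2d-2$ never all vanish. If they did, $(l,r)=(1,d)$ would give $g_d=0$. Then $l=2$ and $r=2d-2,2d-4,\dots,2$ would give $g_{d-1}=\dots=g_1=0$. By compactness, one of these coefficients has absolute value at least $c$. Taking $T$ large in (A.10), we get
$$\eta^{2d-2}\le C\delta.\tag{A.11}$$
The Gaussian Poincaré inequality gives $\sum_{k\in\mathcal A}\|\partial_kf\|_2^2\ge1$. So $\eta\ge s^{-1/2}$ for some $k$, which proves the theorem for $d\ne3$.

Let $d=3$. We may assume that $\delta\le1/s$. By (A.11), $\eta^4\le C\delta$ for every active $k$. For $\psi\in C_c^\infty$ and $r=1,2$, expand $u_\psi^{(r)}$ about zero with a remainder involving $u_\psi^{(4)}$. The polynomial part has the same integral against $\zeta$ and $\phi$, and (A.8) bounds the remainder. Together with (A.9), this gives
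$$|E[\psi(Y)H_r(X_k)]|=|E\,u_\psi^{(r)}(X_k)|\le C_\psi\delta\qquad(k\in\mathcal A,\ r=1,2).\tag{A.12}$$

Take $\psi=\psi_2-\lambda\psi_1$, with $\lambda$ chosen so that $E\psi'(Y)=0$. Then $\lambda=o_T(1)$ and $\|\psi''(Y)-2\|_2=o_T(1)$. We have
$$E[\psi(Y)H_2(X_k)]=E[\psi''(Y)(\partial f)^2]+E[\psi'(Y)\partial^2f].$$
For a large fixed $T$, hypercontractivity shows that the first term on the right is at least $\|\partial f\|_2^2$. Because $f$ is cubic, $\partial^2f$ is affine in the active predictors, with a slope vector of length at most $\eta^2$. Applying (A.12) to $\psi'$ bounds the second term in absolute value by
$$C\sqrt s\,\eta^2\delta\le C\delta\sqrt{s\delta}\le C\delta .$$
Hence $\|\partial_kf\|_2^2\le C\delta$ for every active $k$. Summing over $k$ gives $\delta\ge c/s$. $\square$

**Proof of Theorem 3.3.** We may assume that $p-s>q^2b$, since otherwise the bound is trivial. For a nonempty $B\subset\mathcal A$ with $|B|\le q$, run the procedure on the columns $B\cup\mathcal I$ only, with the same tie-breaking marks. Let $E_B$ be the event that this run selects a member of $B$.

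Suppose that the full run selects an active predictor. Let $B$ be the set of active indices in the first chosen tuple that contains one. Up to and including that step, the restricted run makes the same choices, so $E_B$ occurs. There are at most $s^q$ possible sets $B$.

Let $Q$ be the law under which the columns in $B$ are replaced by independent standard normal columns. Under $Q$, all columns in $B\cup\mathcal I$ are exchangeable given the response. At most $qb$ of them are selected, so $Q(E_B)\le q^2b/(p-s)$.

The likelihood ratio of the restricted data with respect to $Q$ has $3/2$-moment $e^{n\rho(B)}$. Hölder's inequality gives
$$P(E_B)\le e^{2n\rho(B)/3}\,Q(E_B)^{1/3}.$$
Summing over $B$ and using Theorem 3.1 proves the first assertion. If $p\ge(sb)^{6q}$, the factor before the exponential is at most $Cp^{-1/6}$, and the second assertion follows. $\square$

**Proof of Theorem 3.4.** Let $k_*\in\mathcal A$ maximize $\omega_k$, and put $\omega_*=\omega_{k_*}$ and $a=\omega_*^{1/2}/13$. We may assume that $n\ge2$.

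By [11], a bivariate empirical distribution function satisfies $P(\sup|\hat F-F|>a)\le Ce^{-cna^2}$ with absolute constants. Outside an event of probability $Cpe^{-cn\omega_*}$, we therefore have $\sup|\hat\Delta_k-\Delta_k|\le3a$ for all $k$. In particular, $\hat\omega_k^{1/2}\le3a$ for all $k\in\mathcal I$.

The U-statistic
$$U=\frac1{n(n-1)}\sum_{i\ne j}\Delta_{k_*}(X_{ik_*},Y_j)^2$$
has mean $\omega_*$ and a kernel with values in $[0,1]$. By Hoeffding's representation [9, Section 5], it is an average of means of $\lfloor n/2\rfloor$ independent terms. Jensen's inequality and the Chernoff bound give
$$P(U<\omega_*/2)\le\exp(-\lfloor n/2\rfloor\omega_*/8).$$

Outside both events, the triangle inequality in $L^2(\hat F_{k_*}\times\hat F_Y)$ gives
$$\hat\omega_{k_*}^{1/2}\ge(U/2)^{1/2}-3a\ge\omega_*^{1/2}/2-3a>3a .$$
Theorem 3.2 gives $\omega_*\ge cs^{-\gamma_d}$, and the result follows. $\square$
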